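\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{p}}

\begin{document}
\title{The Upload Cost of Secure Symmetric Private Information Retrieval with Minimum-Size Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the upload cost of one-round, zero-error symmetric private information retrieval. There are $K\ge2$ files replicated at $N$ nodes. Any $T\ge1$ nodes may collude, and an adversary may tap $E$ nodes and overwrite the answers of $B$ nodes. Let $M=\max(T,E)$ and $N>2B+M$. Wang and Skoglund proved that the capacity is $1-\frac{2B+M}{N}$. For fixed $N$ their scheme uploads $\Theta(K)$ bits. Each node masks its answer with a key of $\frac{1}{N-2B-M}$ times the file size, which is the smallest possible average.

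We show that, for keys of this size, the upload has a sharp threshold at $E=2T$. If $E<2T$, every scheme, linear or not and of any file size, uploads at least $\frac{N(K-1)}{M-T+1}$ bits. If $E\ge2T$ and $N$ is fixed, an upload of $2^{(\log\log K)^{O(1)}}$ bits suffices to attain the capacity, the minimum common randomness and the minimum key size together. This scheme builds on a recent distributed point function of Ball, Podolskii and Prior.

For $T=1$ the threshold holds with no assumption on the keys. If $E\le1$, the least upload at capacity is exactly $N(K-1)\log N$. If $E\ge2$, a separate explicit scheme attains the capacity with upload $2^{O((\log K)^{4/5})}$, uniformly for $N\le2^{(\log K)^{1/5}}$.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user fetch a file from several nodes while hiding which file it is~\cite{CGKS}. In symmetric PIR (SPIR), the remaining files must also stay hidden from the user, and the nodes need common randomness for this purpose~\cite{GIKM}.

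Work in computer science counts both upload and download. Communication subpolynomial in the number $K$ of files was first obtained with three or two non-colluding nodes from matching vectors~\cite{Yek,Efr,DG}; see also~\cite{BIKO,GR}. It was extended to $T$ colluding nodes with a number of nodes exponential in $T$~\cite{BIW}. Recently, Ball, Podolskii and Prior~\cite{BPP} reduced the communication for two non-colluding nodes to $2^{O((\log\log K)^2)}$.

Work in information theory mostly counts the download alone and seeks the exact capacity, as in~\cite{SJ}. Wang and Skoglund~\cite{WS} considered SPIR from $N$ nodes, of which $T$ collude, $E$ are tapped and $B$ have their answers overwritten. They named this problem T-BESPIR and proved that its capacity is $1-\frac{2B+\max(T,E)}{N}$. Later papers treat vanishing error~\cite{WSS} and arbitrary collusion and eavesdropping patterns~\cite{CLK}. In the scheme of~\cite{WS}, every query has length proportional to $K$.

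Less is known about the two costs together. Tian, Sun and Chen~\cite{TSC} found the least upload of capacity-achieving PIR within a class of decomposable codes. Zhou {\it et al.}~\cite{ZWSF} minimized the upload of SPIR with unconstrained download. Fosli {\it et al.}~\cite{FIKW} obtained PIR of rate $1-dT/N$ with upload $O(K^{1/d})$, and PIR with subpolynomial upload whose rate tends to one as $N$ grows. Adding the masks of~\cite{WS} to the former gives capacity-achieving T-BESPIR with upload $O(K^{1/\lfloor E/T\rfloor})$ for $E\ge T$. To our knowledge, no better bound was available for general parameters. The linear lower bounds for two nodes in~\cite{GKST,KdW} weaken exponentially with the answer length, so they do not apply to long files.

In this work we determine when the upload of~\cite{WS} can be made sublinear in $K$ without worsening its rate, its common randomness, or the size of the key used by each node. For fixed $N$, this is possible exactly when $E\ge2T$, and then the upload falls to $2^{(\log\log K)^{O(1)}}$ (Theorem~\ref{thm:main}). The converse covers nonlinear schemes and all file sizes. Its main idea is that, with minimum-size keys, a change in the database acts on each key by a permutation. For $T=1$ we remove the assumption on the keys and find the exact minimum upload below the threshold. Above the threshold, we give a scheme for $T=1$ that does not use~\cite{BPP} and allows $N$ to grow faster than any power of $\log K$ (Theorem~\ref{thm:one}).

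\section{Model}
\subsection{Notations}
We write $[1:N]=\{1,\dots,N\}$ and $X_{\cN}=(X_n)_{n\in\cN}$. Logarithms are to base $2$, and $\one\{\cdot\}$ is an indicator. If $X$ has law $\mu$, then $f_*\mu$ is the law of $f(X)$. All random variables take finitely many values. Throughout, $K\ge2$, $T\ge1$, $B,E\ge0$, and
\[
M=\max(T,E),\qquad D=N-2B-M\ge1 .
\]

\subsection{Problem Description}
The model is that of~\cite{WS}.

\noindent{\bf Database:}
Each node stores $W=(W_1,\dots,W_K)$. The files are independent and uniform on $\F_q^L$, and $\ell=L\log q>0$ is the file size. Both $q$ and $L$ may depend on $K$. The files other than $W_k$ are denoted by $W_{\bar k}$.

\noindent{\bf User queries:}
To retrieve $W_k$, the user sends a query $Q_n^{[k]}$ to each node $n$. The queries are functions of $k$ and of private randomness $\cU$.

\noindent{\bf Node common randomness:}
The nodes share a random variable $S$, and $W,S,\cU$ are independent. Node $n$ uses a function $S_n$ of $S$, fixed before the query arrives. We call $S_n$ its \emph{key}.

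\noindent{\bf Node answers:}
Node $n$ returns $A_n^{[k]}=\alpha_n(Q_n^{[k]},W,S_n)$, where $\alpha_n$ is an arbitrary function.

\noindent{\bf Adversary:}
The adversary reads the queries and answers of up to $E$ nodes. It may replace up to $B$ answers by values computed from what it has read and from its own coins. The user receives the resulting word $\tilde A^{[k]}$.

\noindent{\bf T-BESPIR:}
The following must hold for every $k$ and every adversary.
\begin{itemize}
\item \emph{Correctness:} a decoder that knows $k$, $\cU$ and $\tilde A^{[k]}$ always outputs $W_k$.
\item \emph{User-privacy:} for $|\cT|\le T$, the law of $Q_{\cT}^{[k]}$ does not depend on $k$. Since the queries are independent of $(W,S)$, the same then holds for the whole view of $\cT$.
\item \emph{Database-privacy:} $I(W_{\bar k};\tilde A^{[k]},\cU)=0$.
\item \emph{Secrecy:} $I(W;Q_{\cE}^{[k]},A_{\cE}^{[k]})=0$ for $|\cE|\le E$.
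\end{itemize}

\begin{definition}
The rate and the secrecy rate of a scheme are
\[
R=\frac{\ell}{\sum_n H(A_n^{[k]})},\qquad \rho=\frac{H(S)}{\ell}.
\]
Its key rate and its upload are
\[
\sigma=\frac{\sum_n H(S_n)}{N\ell},\qquad U=\sum_n H(Q_n^{[k]}).
\]
\end{definition}

By user-privacy, $R$ and $U$ do not depend on $k$. It is shown in~\cite[Sec.~VI-A]{WS} that $R\le D/N$ and $\rho\ge M/D$. Lemma~\ref{lem:tight} below gives $\sigma\ge1/D$.

\begin{definition}
A scheme is \emph{capacity-achieving} if $R=D/N$, and \emph{key-optimal} if $\sigma=1/D$. It is \emph{optimal} if it has both properties and $\rho=M/D$.
\end{definition}

The scheme of~\cite{WS} is optimal. It uploads $NKD\log q$ bits, for any prime power $q>N$.

\section{Main Result}
\subsection{Colluding Nodes}
\begin{theorem}\label{thm:main}
Let $K\ge2$, $T\ge1$ and $N>2B+M$.

(a) If $E<2T$, then in every key-optimal scheme the queries of any $M-T+1$ nodes have joint entropy at least $K-1$. Hence
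\[
U\ge\frac{N(K-1)}{M-T+1}.
\]

(b) If $E\ge2T$, there is an optimal scheme with files of $D\lceil\log 2N\rceil$ bits and
\[
U\le2^{O((\log\log K)^c)}\quad\text{as }K\to\infty .
\]
Here $c\le3\binom NT^3$, and the implied constant depends only on $N$ and $T$.
\end{theorem}

\noindent\textit{Remark:}
For fixed $N$, the upload of~\cite{WS} therefore has the best possible order among optimal schemes if and only if $E<2T$. Although $T$ and $E$ enter the capacity symmetrically, they affect the upload very differently. For example, $(T,E)=(4,2)$ and $(T,E)=(2,4)$ have the same optimal $R$, $\rho$ and $\sigma$. An optimal scheme needs $\Theta(K)$ bits of upload in the first case and $K^{o(1)}$ in the second.

\subsection{Non-Colluding Nodes}
\begin{theorem}\label{thm:one}
Let $K\ge2$, $T=1$ and $N>2B+M$.

(a) If $E\le1$, the least upload of a capacity-achieving scheme, with any keys and any file size, is $N(K-1)\log N$. An optimal scheme attains it.

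(b) If $E\ge2$ and $N\le2^{(\log K)^{1/5}}$, there is an explicit optimal scheme with $U\le2^{O((\log K)^{4/5})}$. The implied constant is absolute.
\end{theorem}

\noindent\textit{Remark:}
For fixed $N$, Theorem~\ref{thm:main}(b) gives a smaller upload than Theorem~\ref{thm:one}(b), but its exponent $c$ grows with $N$.

\section{Colluding Nodes}
\subsection{Achievability}\label{sec:ach}
Let $E\ge2T$, so that $M=E$. Let $\F$ be a finite field of characteristic $2$ with at least $2N$ elements. Fix distinct elements $\lambda_1,\dots,\lambda_N,\beta_1,\dots,\beta_D$ of $\F$. As in cross subspace alignment~\cite{JSJ}, the desired symbols will appear at the poles $\beta_d$, and everything else will form a polynomial of low degree.

\begin{definition}
A \emph{selector} for the pole $\beta$ consists of a randomized map from $k\in[1:K]$ to queries $(Q_1,\dots,Q_N)$ that satisfies user-privacy, and of functions $\varphi_1,\dots,\varphi_N$. For every $k$, every outcome of the user's coins and every $j\in[1:K]$, we require
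\begin{equation}\label{eq:sel}
\varphi_n(Q_n,j)=\frac{\gamma\,\one\{j=k\}}{\lambda_n-\beta}+P_j(\lambda_n)\quad\text{for all }n,
\end{equation}
where $\gamma\ne0$ and $\deg P_j<E$. Both $\gamma$ and $P_j$ may depend on $k$ and on the coins.
\end{definition}

\begin{lemma}\label{lem:mask}
Suppose each $\beta_d$ has a selector whose queries have at most $u$ bits each. Then there is an optimal scheme with files in $\F^D$ and $U\le NDu$.
\end{lemma}
\begin{proof}
The user runs the $D$ selectors independently, so user-privacy holds. Let $S$ be a uniform polynomial of degree less than $E$, and let $S_n=S(\lambda_n)$. Writing $W_j=(w_{j,1},\dots,w_{j,D})$, node $n$ answers
\[
A_n=S_n+\sum_{d=1}^D\sum_{j=1}^K w_{j,d}\,\varphi_n^{(d)}(Q_n^{(d)},j).
\]
By \eqref{eq:sel},
\begin{equation}\label{eq:ans}
A_n=X(\lambda_n)+\sum_{d=1}^D\frac{\gamma_d\,w_{k,d}}{\lambda_n-\beta_d},
\end{equation}
where $X=S+\sum_{d,j}w_{j,d}P_j^{(d)}$. The polynomial $X$ is uniform of degree less than $E$ and is independent of $(W,\cU)$.

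Multiply $A_n$ by $\prod_d(\lambda_n-\beta_d)$. The results are the values at $\lambda_n$ of a polynomial of degree less than $D+E=N-2B$. The user recovers this polynomial despite $B$ errors. Its value at $\beta_d$ is a known nonzero multiple of $w_{k,d}$, which proves correctness.

By \eqref{eq:ans}, all transmissions are functions of $(X,W_k,\cU)$ and of the adversary's coins. These are jointly independent of $W_{\bar k}$, so database-privacy holds. Any $E$ values of $X$ are jointly uniform, so secrecy holds. Each answer and each key is one uniform symbol, and $S$ consists of $E$ symbols. Hence the scheme is optimal.
\end{proof}

We build selectors from the following three-server distributed point function over $\F_2$.

\begin{lemma}[{\cite[Theorem 30]{BPP}}]\label{lem:bpp}
There is a constant $C_0\ge1$ with the following property. For every $b\ge2$ there are a length $b'\le2^{C_0(\log b)^3}$, a randomized map from $x\in\{0,1\}^b$ to $y_1,y_2,y_3\in\{0,1\}^{b'}$, and $\F_2$-valued functions $F_1,F_2,F_3$ such that:
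\begin{itemize}
\item $\sum_{t=1}^3F_t(y_t,x')=\one\{x'=x\}$ always holds, for all $x'$;
\item the law of each single $y_t$ does not depend on $x$.
\end{itemize}
\end{lemma}

The next lemma composes this primitive with itself by the player emulation method of Hirt and Maurer~\cite{HM}. It protects against many coalitions, although each share is withheld from at most two of them.

\begin{lemma}\label{lem:tree}
Let $\cP$ be a family of $m\ge2$ sets of nodes, and let $r=\lceil\log_{3/2}m\rceil$. For every $b\ge2$ there are $J\le3^r$, a randomized map from $x\in\{0,1\}^b$ to shares $\xi_1,\dots,\xi_J$, fixed sets $\cZ_1,\dots,\cZ_J$ of nodes, and $\F_2$-valued functions $f_1,\dots,f_J$ such that:
\begin{enumerate}
\item each $\cZ_i$ is a union of two members of $\cP$;
\item $\sum_i f_i(\xi_i,x')=\one\{x'=x\}$ for all $x'$;
\item for each $\cT\in\cP$, the joint law of $(\xi_i:\cT\not\subseteq\cZ_i)$ does not depend on $x$;
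\item each share has $2^{O((\log b)^{3^r})}$ bits, with a constant depending only on $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove 1)--3) by induction on $m$. For $m=2$, take one share $\xi_1=x$, let $\cZ_1$ be the union of the two sets, and put $f_1(\xi,x')=\one\{\xi=x'\}$. The collection in 3) is then empty.

For $m\ge3$, partition $\cP$ into $\cP_1,\cP_2,\cP_3$, each of size at least $\lfloor m/3\rfloor$. Generate $y_1,y_2,y_3$ from $x$ by Lemma~\ref{lem:bpp}, padding so that $b'\ge2$. For each $t$, apply the induction hypothesis to the family $\cP\setminus\cP_t$ and the input $y_t$, with fresh coins. This gives shares $\xi_{t,i}$, sets $\cZ_{t,i}$ and functions $f'_{t,i}$. Keep all these shares and sets, and define
\[
f_{t,i}(\xi,x')=\sum_{y\in\{0,1\}^{b'}}f'_{t,i}(\xi,y)\,F_t(y,x').
\]
Then $\sum_if_{t,i}(\xi_{t,i},x')=F_t(y_t,x')$. Summing over $t$ gives~2).

For 3), let $\cT\in\cP_t$. Given $(y_1,y_2,y_3)$, the three branches are independent. In each branch other than $t$, the shares listed in 3) have a fixed law, by induction. The whole collection is therefore a randomized function of $y_t$ alone, and the law of $y_t$ does not depend on $x$.

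One step replaces $m$ by some $m'$ with $2\le m'\le\lceil2m/3\rceil$, so $m'-2\le\frac23(m-2)$. The recursion thus has depth at most $r$, and $J\le3^r$. Each step replaces the logarithm $a$ of the input length by at most $C_0a^3$. This gives 4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $|\F|=2^{\lceil\log2N\rceil}$. Apply Lemma~\ref{lem:tree} to the family of all $T$-sets, writing file indices with $b=\max(2,\lceil\log K\rceil)$ bits. For a pole $\beta$, define
\[
v_i(\lambda)=\frac1{\lambda-\beta}\prod_{n\in\cZ_i}\frac{\lambda-\lambda_n}{\beta-\lambda_n},
\]
as in the share conversion of~\cite{CDI}. The product equals $1$ at $\lambda=\beta$. Hence $v_i(\lambda)-1/(\lambda-\beta)$ is a polynomial of degree less than $|\cZ_i|\le2T\le E$.

The user generates shares of $k$ and sends $\xi_i$ to every node outside $\cZ_i$. A set $\cT$ sees $\xi_i$ only if $\cT\not\subseteq\cZ_i$, so user-privacy follows from 3). Put
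\[
\varphi_n(Q_n,j)=\sum_i f_i(\xi_i,j)\,v_i(\lambda_n).
\]
Node $n$ can compute this sum, since $v_i(\lambda_n)=0$ whenever it lacks $\xi_i$. As $\F_2\subseteq\F$, property 2) gives \eqref{eq:sel} with $\gamma=1$. Lemma~\ref{lem:mask} now applies, with $c=3^r\le3\binom NT^3$.
\end{proof}

\subsection{Converse}\label{sec:conv}
Call a query tuple $z=(z_1,\dots,z_N)$ \emph{admissible for $k$} if $\Pr(Q^{[k]}_{[1:N]}=z)>0$. In Lemmas~\ref{lem:basic} and~\ref{lem:tight} we fix such $k$ and $z$ and write $A_n=\alpha_n(z_n,W,S_n)$. Thus only $W$ and $S$ are random. Lemma~\ref{lem:basic} restates the converse arguments of~\cite{WS} for a single tuple.

\begin{lemma}\label{lem:basic}
In every scheme:
\begin{enumerate}
\item $W_k$ is a function of any $N-2B$ answers;
\item the law of $A_{[1:N]}$ given $W=w$ depends only on $w_k$;
\item any $M$ answers are jointly independent of $W$.
\end{enumerate}
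\end{lemma}
\begin{proof}
Suppose two realizations of $(W,S)$ give answer words that agree in $N-2B$ places. Some word then differs from each of them in at most $B$ places. An adversary that writes suitable constants produces this word in either case. By correctness, the two realizations have the same $W_k$. This proves 1).

By database-privacy, $A_{[1:N]}$ is independent of $W_{\bar k}$. By 1), so is $(A_{[1:N]},W_k)$. This proves 2).

If $M=E$, then 3) is the secrecy constraint. Otherwise let $|\cM|=M=T$. By user-privacy, $z_{\cM}$ extends both to a tuple admissible for $1$ and to a tuple admissible for $2$. By 2), the law of $A_{\cM}$ given $W=w$ depends only on $w_1$, and also only on $w_2$. It is therefore constant.
\end{proof}

\begin{lemma}\label{lem:tight}
Every scheme has $\sigma\ge1/D$. If a scheme is key-optimal or capacity-achieving, then for all $|\cM|=M$ and $n\notin\cM$,
\begin{equation}\label{eq:tight}
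H(A_n|A_{\cM})=\ell/D,\qquad H(A_n|A_{\cM},W_k)=0 .
\end{equation}
If it is key-optimal, then for every $n$ and $w$ the map $\alpha_n(z_n,w,\cdot)$ is injective on the support of $S_n$.
\end{lemma}
\begin{proof}
Let $\cM$ and $\cD$ be disjoint sets of sizes $M$ and $D$. By Lemma~\ref{lem:basic}, $I(W_k;A_{\cD}|A_{\cM})=\ell$. Hence
\begin{align}
\ell&=H(A_{\cD}|A_{\cM})-H(A_{\cD}|A_{\cM},W_k)\nonumber\\
&\le\sum_{n\in\cD}H(A_n|A_{\cM})\le\sum_{n\in\cD}H(A_n).\label{eq:chain}
\end{align}
Average over $\cD$ and use part 3) of Lemma~\ref{lem:basic} to obtain
\begin{equation}\label{eq:sum}
\frac{N\ell}{D}\le\sum_nH(A_n)=\sum_nH(A_n|W)\le\sum_nH(S_n).
\end{equation}
So $\sigma\ge1/D$. In a key-optimal scheme, both inequalities in \eqref{eq:sum} are equalities. The second forces $H(A_n|W=w)=H(S_n)$ for all $n$ and $w$, which is the claimed injectivity.

In a capacity-achieving scheme, the average of $\sum_nH(A_n)$ over $z$ is at most $\sum_nH(A_n^{[k]})=N\ell/D$. So the first inequality in \eqref{eq:sum} is again an equality, for every admissible $z$.

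In either case \eqref{eq:chain} is tight for all $\cM$ and $\cD$. Any $D$ of the numbers $H(A_n)$ sum to $\ell$, and $D<N$, so each equals $\ell/D$. Choosing $\cD$ to contain $n$ gives \eqref{eq:tight}.
\end{proof}

The next lemma is an entropy version of the hypercube argument used for two-query linear codes~\cite{GKST}.

\begin{lemma}\label{lem:cube}
Let $X^{(1)},\dots,X^{(m)}$ be random vectors with $K$ coordinates each. Suppose that for every $k$ they have a coupling in which they all agree outside coordinate $k$ and are pairwise distinct in coordinate $k$. Then $H(X^{(i)})\ge(K-1)\log m$ for every $i$.
\end{lemma}
\begin{proof}
By the coupling for $k=K$, the first $K-1$ coordinates of all the vectors have the same law. Let $Z$ have this law. Fix $k<K$, and let $Z_{-k}$ be $Z$ without coordinate $k$.

In the coupling for $k$, let $V$ be the common value of the coordinates other than $k$ and $K$. Each pair $(X^{(i)}_k,V)$ has the law of $(Z_k,Z_{-k})$. Given $V$, the $m$ events $\{X_k^{(i)}=x\}$ are thus equally likely. They are also disjoint, so each has probability at most $1/m$. Hence $H(Z_k|Z_{-k})\ge\log m$. By the chain rule,
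\[
H(X^{(i)})\ge\sum_{k<K}H(Z_k|Z_{-k})\ge(K-1)\log m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $E<2T$, we have $1\le M-T+1\le T$. Let $\cN$ be any set of $M-T+1$ nodes, let $\cT$ be a set of $T$ other nodes, and put $\cJ=\cN\cup\cT$. Then $|\cJ|=M+1$, and user-privacy applies to each of $\cN$ and $\cT$. Let $\Sigma_n$ be the support of $S_n$, and let $\mu$ be the law of $S_{\cJ}$ on $\prod_{n\in\cJ}\Sigma_n$.

\emph{Step 1: The database permutes the keys.}
Let $z_n$ be a query that occurs with positive probability. By Lemma~\ref{lem:tight}, $\alpha_n(z_n,w,\cdot)$ is injective on $\Sigma_n$. Its image is the support of $A_n$ given $W=w$, which does not depend on $w$ by Lemma~\ref{lem:basic}. Therefore
\[
g_n^w=\alpha_n(z_n,0,\cdot)^{-1}\circ\alpha_n(z_n,w,\cdot)
\]
is a permutation of $\Sigma_n$, determined by $z_n$ and $w$. Let $g_{\cN}^w$ and $g_{\cT}^w$ apply these permutations coordinatewise.

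The answers $A_{\cJ}$ have the same law under $W=w$ as under $W=0$ if and only if $(g_{\cN}^w,g_{\cT}^w)_*\mu=\mu$. Applying $(\mathrm{id},(g_{\cT}^w)^{-1})$ to both sides, this is equivalent to
\begin{equation}\label{eq:split}
(g_{\cN}^w,\mathrm{id})_*\mu=\big(\mathrm{id},(g_{\cT}^w)^{-1}\big)_*\mu .
\end{equation}
The left side depends on the queries only through $z_{\cN}$, and the right side only through $z_{\cT}$.

\emph{Step 2: One label for each file.}
Let $w$ range over the databases in which all files except possibly the $j$th are zero. Let $X_j(z_{\cN})$ be the list of left sides of \eqref{eq:split} for these $w$, and let $Y_j(z_{\cT})$ be the list of right sides.

Let $z$ be admissible for $k$. If $j\ne k$, all these databases have $w_k=0$, so $X_j=Y_j$ by part 2) of Lemma~\ref{lem:basic}. If we also had $X_k=Y_k$, the same part would make $A_{\cJ}$ independent of $W_k$. But $|\cJ|=M+1$, so \eqref{eq:tight} gives $I(W_k;A_{\cJ})\ge\ell/D>0$. Hence
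\begin{equation}\label{eq:iff}
X_j(z_{\cN})=Y_j(z_{\cT})\iff j\ne k .
\end{equation}

\emph{Step 3: Counting.}
By user-privacy, the laws of $X=(X_j(Q_{\cN}^{[k]}))_j$ and $Y=(Y_j(Q_{\cT}^{[k]}))_j$ do not depend on $k$. By \eqref{eq:iff}, the queries for file $k$ couple $X$ and $Y$ so that they differ exactly in coordinate $k$. Lemma~\ref{lem:cube} with $m=2$ gives
\[
\sum_{n\in\cN}H(Q_n^{[k]})\ge H(Q_{\cN}^{[k]})\ge H(X)\ge K-1 .
\]
Averaging over $\cN$ gives the bound on $U$.
\end{proof}

\section{Non-Colluding Nodes}
\subsection{Achievability}
\subsubsection{The case $E\le1$}
We use the queries of~\cite{TSC}. Index the nodes by $\mathbb Z_N$, and fix distinct $\lambda_i\in\F_q$ for $i\in\mathbb Z_N$. For a file $w\in\F_q^D$, put $c_i(w)=\sum_{d=1}^Dw_d\lambda_i^d$.

The user draws $r\in\mathbb Z_N^K$ uniformly subject to $\sum_jr_j=0$. The query $Q_n$ is $r$ with $n$ added to coordinate $k$. It is uniform among the vectors with sum $n$. Thus user-privacy holds, and $U=N(K-1)\log N$.

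All nodes use the same uniform symbol $S$ as their key. They answer
\[
A_n=S+\sum_jc_{Q_{n,j}}(W_j)=X+c_{r_k+n}(W_k),
\]
where $X=S+\sum_{j\ne k}c_{r_j}(W_j)$ is uniform and independent of $(W,r)$. Up to a known cyclic shift, the answers form the Reed--Solomon encoding of $(X,W_k)$, of dimension $D+1=N-2B$. Correctness, database-privacy, secrecy and optimality follow as in Lemma~\ref{lem:mask}.

\subsubsection{The case $E\ge2$}
We combine a multiplicative mask with an additive one, as in matching vector schemes~\cite{Efr,BIKO,DG}. The node-dependent factors will be affine in $\lambda_n$, as in the root-of-unity grids of~\cite{GR}. Those grids use subgroups of prime order, and their existence in general rests on a number-theoretic conjecture. Here we use the whole group $\F_{2^e}^*$. This requires inner products that are $0$ or $1$ modulo $2^e-1$ even when that number is composite. We obtain them by counting subspaces, an idea that goes back to Frankl and Graham~\cite{FG}.

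Let $\gb{\delta}{i}$ be the number of $i$-dimensional subspaces of $\F_p^\delta$.

\begin{lemma}\label{lem:gauss}
Let $e$ and $p$ be odd primes with $p\equiv2\pmod{2^e-1}$. For all $\delta\ge0$ and $s\ge1$,
\begin{align*}
\gb{\delta}{e-1}&\equiv\one\{e\mid\delta+1\}\pmod{2^e-1},\\
\gb{\delta}{2^s-1}&\equiv\one\{2^s\mid\delta+1\}\pmod2 .
\end{align*}
\end{lemma}
\begin{proof}
For $\delta<e-1$, both sides of the first congruence vanish. Otherwise
\[
\gb{\delta}{e-1}\prod_{i=1}^{e-1}(p^i-1)=\prod_{i=0}^{e-2}(p^{\delta-i}-1).
\]
Modulo $2^e-1$ we have $p^t\equiv2^{t\bmod e}$. Since $e$ is prime, $\gcd(2^i-1,2^e-1)=1$ for $0<i<e$, so the product on the left is a unit. The exponents on the right cover every residue modulo $e$ except that of $\delta+1$. If $e\mid\delta+1$, the two products are congruent. If not, one factor on the right is zero modulo $2^e-1$.

For the second congruence, recall that $\gb{\delta}{i}$ is an integer polynomial in $p$ whose value at $1$ is $\binom\delta i$. Since $p$ is odd, the two numbers have the same parity. By Lucas' theorem, $\binom{\delta}{2^s-1}$ is odd exactly when the last $s$ binary digits of $\delta$ are ones.
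\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
\emph{Step 1: Parameters.}
Let $t=(\log K)^{1/5}\ge1$. By Bertrand's postulate, choose a prime $e$ with $t+2\le e\le2t+4$. Then $e$ is odd, and $\F=\F_{2^e}$ has at least $2N$ elements.

Linnik's theorem~\cite{Lin} states that every residue class coprime to a modulus $a\ge2$ contains a prime at most $a^{C_1}$, where $C_1$ is an absolute constant. Apply it to the class $2^e+1$ modulo $2(2^e-1)$. This gives an odd prime $p\equiv2\pmod{2^e-1}$ with $2^e<p\le2^{O(e)}$.

Choose $s$ with $e<2^s<2e$, and put $h=e2^s-1$. Then $e^2\le h\le2e^2$. The space $\F_p^{2h}$ has at least $p^{h^2}\ge2^{e^5}\ge K$ subspaces of dimension $h$. Assign distinct such subspaces $V_1,\dots,V_K$ to the files.

\emph{Step 2: Vectors.}
Let $x_j$ be the $0/1$ vector, indexed by the $(e-1)$-dimensional subspaces of $\F_p^{2h}$, that marks those contained in $V_j$. Define $y_j$ in the same way for dimension $2^s-1$. Both vectors have length at most $p^{4he}=2^{O(e^4)}$.

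Let $\delta=\dim(V_j\cap V_k)$, and put
\[
b_{jk}=\one\{e\mid\delta+1\},\qquad a_{jk}=\one\{2^s\mid\delta+1\}.
\]
The inner products count subspaces of $V_j\cap V_k$. So Lemma~\ref{lem:gauss} gives $\langle x_j,x_k\rangle\equiv b_{jk}$ modulo $2^e-1$, and $\langle y_j,y_k\rangle\equiv a_{jk}$ modulo $2$. Since $1\le\delta+1\le e2^s$, we have $a_{jk}=b_{jk}=1$ exactly when $\delta=h$, that is, when $j=k$.

\emph{Step 3: The selector.}
Fix a pole $\beta$ and put $\nu_n=\lambda_n-\beta\ne0$. The user draws a uniform vector $g$ over $\F^*$ of the length of $x_k$, and an independent uniform vector $r$ over $\F$ of the length of $y_k$. Node $n$ receives
\[
g^{(n)}=\big(g_i\,\nu_n^{-x_{k,i}}\big)_i,\qquad r^{(n)}=y_k+\nu_nr .
\]
This pair is uniform for every $k$, so user-privacy holds. With $\gamma_j=\prod_ig_i^{x_{j,i}}\ne0$, the node computes
\begin{align*}
\varphi_n(Q_n,j)&=\Big(\prod_i\big(g_i^{(n)}\big)^{x_{j,i}}\Big)\langle y_j,r^{(n)}\rangle\\
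&=\gamma_j\,\nu_n^{-b_{jk}}\big(a_{jk}+\nu_n\langle y_j,r\rangle\big).
\end{align*}
The second equality uses $\nu_n^{2^e-1}=1$ and the characteristic of $\F$.

If $b_{jk}=0$, this is a polynomial in $\lambda_n$ of degree at most $1$. If $b_{jk}=1$, it is $\gamma_ja_{jk}/(\lambda_n-\beta)$ plus a constant. A pole thus occurs exactly when $j=k$. Since $E\ge2$, \eqref{eq:sel} holds with $\gamma=\gamma_k$. Lemma~\ref{lem:mask} gives an optimal scheme with $U\le N^22^{O(e^4)}=2^{O((\log K)^{4/5})}$.
\end{proof}

\subsection{Converse}
We prove a bound for every $T\ge E$. Its case $T=1$ completes Theorem~\ref{thm:one}(a).

\begin{lemma}\label{lem:anykey}
If $E\le T$, every capacity-achieving scheme, with keys of any size, satisfies
\[
U\ge\frac NT\,(K-1)\log\binom NT .
\]
\end{lemma}
\begin{proof}
Here $M=T$. For a $T$-set $\cT$ with queries $z_{\cT}$, let $X_j^{\cT}$ be the partition of the support of $(W,S)$ according to the value of $(A_{\cT},W_{\bar j})$. The vector $X^{\cT}=(X_j^{\cT})_j$ is a function of the queries of $\cT$. By user-privacy, its law does not depend on the requested file.

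Let $z$ be admissible for $k$. If $j\ne k$, then $W_{\bar j}$ includes $W_k$, and by \eqref{eq:tight} the pair $(A_{\cT},W_{\bar j})$ determines all answers. So $X_j^{\cT}$ is the partition according to $(A_{[1:N]},W_{\bar j})$, which is the same for all $\cT$.

Now let $\cT\ne\cT'$ be $T$-sets, and take $n\in\cT'\setminus\cT$. By database-privacy and \eqref{eq:tight},
\[
H(A_n|A_{\cT},W_{\bar k})=H(A_n|A_{\cT})>0 .
\]
Thus $A_n$ is constant on the cells of $X_k^{\cT'}$ but not on those of $X_k^{\cT}$, and the two partitions differ.

Lemma~\ref{lem:cube} with $m=\binom NT$ gives $H(Q_{\cT}^{[k]})\ge(K-1)\log\binom NT$. Averaging over $\cT$ finishes the proof.
\end{proof}

\section{Discussion}
\subsection{Collusion Patterns}
The number $2T$ arises as the largest size of a union of two coalitions. To see this, let $N>2B+E$, and require user-privacy only for a fixed family $\cP$ of sets that cover the nodes and have size at most $E$. Define optimality with $M=E$. Lemmas~\ref{lem:basic} and~\ref{lem:tight} remain valid.

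If every two members of $\cP$ have a union of size at most $E$, the construction of Section~\ref{sec:ach} applies to $\cP$. It gives an optimal scheme with upload $2^{(\log\log K)^{O(1)}}$. Otherwise, two members contain disjoint sets $\cN$ and $\cT$ of total size $E+1$. The three steps in Section~\ref{sec:conv} then give $U\ge K-1$ for every key-optimal scheme.

\subsection{Remaining Questions}
For $E\le T$, the rate alone forces a linear upload, by Lemma~\ref{lem:anykey}. For $T<E<2T$, our converse needs minimum-size keys. We do not know whether larger keys allow a capacity-achieving scheme with sublinear upload in this range.

For $E\ge2T$, we do not determine the exact order of the upload. Also, the model places no limit on computation, and we claim no polynomial bound on the time needed to evaluate the functions in Lemma~\ref{lem:tree}.

\end{document}
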